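# When Buying Rights Backfire: Sharp Frustration Bounds for Greedy Trading in a Changing Repeated Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Tradable buying rights are meant to move a market for a scarce resource towards an allocation chosen by a central authority. Sychrovský, Černý and Loebl showed that, under constant conditions and their Greedy strategy, such rights asymptotically halve the *frustration* of the buyers, that is, the fraction of their entitlement they fail to obtain. Their simulations suggest the same under changing supply. We ask whether buying rights can instead make matters worse than the free market, and by how much.

We consider Greedy traders with constant total income, and compute frustration from each round's purchases. Suppose that either the individual incomes or the shares of rights are fixed, while everything else changes arbitrarily. We prove that, over every horizon, the entitlement-weighted frustration lies between $1/3$ and $3/2$ of its free-market value. Both constants are sharp. If incomes and shares both change, the sharp upper constant is $2$.

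The factor $3/2$ is approached, as the number of buyers grows, under the contested garment rule with a supply alternating between two nearly equal values. For any discount factor below one, these instances can be chosen to be competitive equilibria of price-taking traders. On the positive side, the halving survives slow changes for every buyer whose share stays away from zero. For fixed claims and incomes, it survives every supply path exactly when the shares of rights do not depend on the supply, as under the proportional rule.

## 1 Introduction

An authority that rations a scarce resource can rarely count on stable conditions. Deliveries are irregular, needs shift, and incomes are interrupted. Before it regulates a market, the authority would like to know that its intervention will at least do no harm.

We examine this requirement for the repeated market with *buying rights*, proposed by Loebl (see Jedličková, Loebl and Sychrovský [2022]) and analyzed by Sychrovský, Černý and Loebl [2025], henceforth SČL. Every round has two stages.

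1. *Rights distribution.* The authority divides rights to the current supply among the buyers.
2. *Trading.* The resource and the rights are traded for money. Each purchased unit must be covered by a right, and the proceeds from selling rights become available only in the next round.

Under the Greedy strategy of SČL, rights cost as much as the resource and buyers spend all they can. For constant supply, claims and incomes, SČL show that the frustration is asymptotically half of that in the free market. They observe about the same factor in simulations with changing supply, and leave the theory of changing conditions open. To our knowledge, the possibility of the opposite effect has not been raised. *Can buying rights increase frustration, and if so, by how much?*

A small example shows that they can. Four buyers have equal rights. In even rounds they have equal incomes. In odd rounds the first buyer earns nothing, and the other three share the same total. The long-run average frustration is $1/8$ in the free market and $1/6$ with buying rights (Proposition 4.2).

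The reason is that the first buyer's compensation arrives when he no longer needs it. He spends it, the price rises, and the other three can no longer afford their entitlement. They are compensated in turn, again one round late. A shortfall thus produces a sequence of *echoes*. Echoes of different shortfalls interact, and the main difficulty is to show that no timing of the shortfalls amplifies them beyond a factor of $3/2$.

The closest earlier results concern stable conditions. Besides SČL, Loebl, Jedličková and Černý [2025] study myopic traders. With delayed proceeds, they bound individual frustration by $1/2$ from the second round on, assuming constant supply and claims and a condition on the willingness to spend. Sychrovský et al. [2023] explore a related system numerically. The comparison of rationing with the price system is classical [Weitzman, 1977], and rules for dividing the rights come from the theory of claims problems [Aumann and Maschler, 1985; Thomson, 2015]. Cheung, Hoefer and Nakhe [2019] consider markets with changing supplies and budgets. They ask how closely prices track a moving equilibrium, whereas our main bound compares two institutions and does not restrict the speed of change.

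Two objects in our analysis are known from other fields. At given prices, the money carried by one buyer follows the Lindley-type recursion of alternating service queues; see Boxma and Vlasiou [2007]. The equation that couples the buyers defines an expectile [Newey and Powell, 1987; Bellini et al., 2014]. Our proofs use no results about either.

### 1.1 Organization and contributions

Section 2 describes Greedy trading with changing data. It also states our two standing conventions: the total income is constant, and frustration is computed from current purchases.

Section 3 contains the general results. Theorem 3.2 gives the bounds $1/3$, $3/2$ and $2$ for the entitlement-weighted frustration. Theorem 3.6 shows that slow changes preserve the halving for buyers whose shares stay away from zero. Theorem 3.8 gives a dichotomy for fixed claims and incomes. A distribution mechanism either halves the frustration on every supply path, or it brings no asymptotic benefit for some incomes and some supply path.

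Section 4 solves two scenarios exactly. They show that $3/2$ is sharp, and that the unweighted frustration of $n$ buyers with unequal rights can grow by a factor approaching $n/2$. Appendix A shows that the harm persists for forward-looking price-taking traders. Appendix B shows that $1/3$ and $2$ are sharp.

## 2 Problem Statement

Following SČL, we call the three commodities *Good*, *Right* and *Money*, and one round a *Market*. There is a set $B$ of $n\ge 2$ buyers. We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$.

In Market $\tau=1,2,\dots$, the sellers receive a volume $V^\tau>0$ of Good, and the buyers have Claims $D^\tau$. A distribution mechanism $\phi$ assigns $R_b^\tau=\phi_b(V^\tau,D^\tau)\ge0$ units of Right to buyer $b$. These amounts sum to $V^\tau$, and each $\phi_b$ is non-decreasing in the volume. We call $r_b^\tau=R_b^\tau/V^\tau$ the *share* of $b$.

Two mechanisms will appear below.

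- The *proportional* mechanism has $r_b^\tau=D_b^\tau/\sum_a D_a^\tau$.
- The *contested garment* mechanism [Aumann and Maschler, 1985] is needed only when the volume is at most half of the total Claim. It then assigns $\min\{D_b^\tau/2,\lambda\}$ to buyer $b$, with $\lambda$ chosen so that the total is $V^\tau$.

Buyer $b$ also receives an *income* $m_b^\tau\ge 0$. We assume that the total income is constant, and normalize it to $\sum_b m_b^\tau=1$. Remark 2 explains why such an assumption is needed.

### 2.1 Single-round Market under the Greedy strategy

Let $y_b^\tau$ be the Money that $b$ obtains for selling Right in Market $\tau$, with $y_b^0=0$. He enters Market $\tau$ with $M_b^\tau=m_b^\tau+y_b^{\tau-1}$.

Under the Greedy strategy, Good and Right have a common price $p^\tau$, at which all Good is sold. A buyer with $M_b^\tau\le p^\tau R_b^\tau$ buys $M_b^\tau/p^\tau$ units of Good and sells his remaining Right. Any other buyer uses all his Right, and spends the rest of his Money on equal amounts of Good and Right.

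Write $P^\tau=p^\tau V^\tau$ for the revenue of the sellers and $Y^\tau=\sum_b y_b^\tau$ for the Money carried over. Equations (3) and (7) of SČL become

$$
y_b^\tau=\left(P^\tau r_b^\tau-m_b^\tau-y_b^{\tau-1}\right)^+,
\qquad
P^\tau=1+Y^{\tau-1}-Y^\tau. \tag{1}
$$

The function $P\mapsto P+\sum_b(Pr_b^\tau-M_b^\tau)^+$ vanishes at zero and has slope at least one. Hence (1) has a unique solution, which depends continuously on the data. We put

$$\delta^\tau=P^\tau-1=Y^{\tau-1}-Y^\tau .$$

These are the dynamics that SČL simulate in their Section 4.2. As they point out, Greedy need not be an equilibrium when conditions change. We do not use their equilibrium theorem, and we return to incentives in Section 4.3.

### 2.2 Frustration per buyer and in aggregate

**Definition 2.1.** If buyer $b$ purchases $G_b^\tau$ units of Good in Market $\tau$, his *frustration* is $(1-G_b^\tau/R_b^\tau)^+$. It is zero if $R_b^\tau=0$.

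This is the definition used by Loebl, Jedličková and Černý [2025]. SČL also count Good stored from earlier Markets. The two definitions agree whenever nobody buys more than his Claim, which holds in both scenarios of Section 4.

We mark free-market quantities with a hat. In the free market, $b$ purchases $m_b^\tau V^\tau$. For $r_b^\tau>0$, the two frustrations are therefore

$$
f_b^\tau=\frac{y_b^\tau}{P^\tau r_b^\tau},
\qquad
\hat f_b^\tau=\left(1-\frac{m_b^\tau}{r_b^\tau}\right)^+ .
$$

Weighting the buyers by their shares gives the fraction of the supply that does not reach those entitled to it:

$$
F^\tau=\sum_b r_b^\tau f_b^\tau=\frac{Y^\tau}{P^\tau},
\qquad
\hat F^\tau=\sum_b r_b^\tau\hat f_b^\tau=\sum_b(r_b^\tau-m_b^\tau)^+ .
$$

Over a horizon $T$, the *weighted frustration* and the *expected frustration* are

$$
\mathcal W^T=\frac1T\sum_{\tau=1}^T F^\tau,
\qquad
\mathcal E^T=\frac1{Tn}\sum_{\tau=1}^T\sum_b f_b^\tau ,
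$$

and $\hat{\mathcal W}^T$, $\hat{\mathcal E}^T$ are defined likewise. SČL work with $\mathcal E^T$. The two measures coincide when all shares are equal.

**Remark 1 (The role of the delay).** Suppose that the proceeds from Right could be spent at once, as in Appendix A of SČL. The Market would clear at $P^\tau=1$, and $b$ would purchase $(m_b^\tau+r_b^\tau)V^\tau/2$. His frustration would be exactly $\hat f_b^\tau/2$ in every Market, however the data change. Every departure from the factor $1/2$ below is thus caused by the one-round delay.

## 3 Repeated Market with Changing Conditions

We first collect a few properties of a single Market. We then bound the frustration under arbitrary changes, and finally identify conditions under which it is still halved. When the Market is clear from the context, we omit the index $\tau$ and mark quantities of Market $\tau-1$ with a prime.

### 3.1 Elementary properties

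**Lemma 3.1.** *Under the Greedy strategy, the following hold.*

1. *$Y\le 1$ and $1/2\le P\le 2$.*
2. *$\sum_b(M_b-Pr_b)^+=2Y$. In particular, $y_b=0$ for at least one buyer.*
3. *If $\delta\le0$, then $f_b\le\hat f_b$ for all $b$, and $\delta^-\le Y\le F\le\hat F$.*
4. *If $\delta\ge0$, then $f_b\le\hat f_b+\delta$ for all $b$, and $F\le Y\le\hat F+\delta$.*
5. *$\sum_{\tau\le T}(\delta^\tau)^+\le\sum_{\tau\le T}\min\{F^\tau,\hat F^\tau\}$ for every $T$.*

*Proof.* Since $y_b\le Pr_b$, we have $Y\le P$. Together with $P+Y=1+Y'$, this gives $Y\le(1+Y')/2\le P\le1+Y'$. Part 1 follows by induction.

The numbers $M_b-Pr_b$ sum to $1+Y'-P=Y$, and their negative parts also sum to $Y$. This proves part 2.

For $r_b>0$, we have $f_b\le(1-m_b/(Pr_b))^+$. This is at most $\hat f_b$ if $P\le1$, and at most $(\hat f_b+\delta)/P$ if $P\ge1$. Parts 3 and 4 follow, using $Y=PF$ and $-\delta=Y-Y'\le Y$.

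Finally, $\sum_{\tau\le T}\delta^\tau=-Y^T\le0$, so $\sum(\delta^\tau)^+\le\sum(\delta^\tau)^-$. Part 5 now follows from part 3. ∎

### 3.2 Bounding the frustration

**Theorem 3.2.** *Let the traders follow the Greedy strategy, and let the total income be constant. The following hold for every horizon $T$.*

1. *If the shares $r^\tau$ do not depend on $\tau$, or the incomes $m^\tau$ do not depend on $\tau$, then*
$$\mathcal W^T\le\tfrac32\,\hat{\mathcal W}^T .$$
2. *For arbitrary shares and incomes,*
$$\tfrac13\,\hat{\mathcal W}^T\le\mathcal W^T\le2\,\hat{\mathcal W}^T
\qquad\text{and}\qquad
\mathcal E^T\le n\,\hat{\mathcal E}^T .$$

Section 4 and Appendix B show that $3/2$ and $1/3$ are the best constants independent of $n$, in each of the two cases of part 1. They also show that $2$ is best possible in general, and that the factor $n$ cannot be lowered below $n/2$.

*Proof.* For part 1, we construct a potential that bounds the echoes still to come. Three lemmas establish its properties.

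Fix positive weights $\mu_b$ that sum to one, and write $\mathbb E v=\sum_b\mu_bv_b$ for $v\in\mathbb R^B$. Call $v$ *centered* if $\mathbb Ev=0$. For centered $v$, let $\theta=\theta(v)\ge0$ be the unique solution of

$$\mathbb E(v-\theta)^+=\theta .$$

This is the $2/3$-expectile of $v$. Explicitly, $\theta(v)=\max_{A\subseteq B}\mathbb E[\mathbf 1_Av]/(1+\mu(A))$. The *echo* of $v$ is the centered vector

$$\tilde v=\theta-(v-\theta)^+ .$$

Next, consider the function

$$h(c)=\mathbb E(v-c)^++\frac c2=\frac12\,\mathbb E|v-c| .$$

It is convex and $\tfrac12$-Lipschitz, with $h(c)\ge c/2$ and $h(\theta)=3\theta/2$. We define

$$
\alpha=3\theta-h(2\theta),\qquad
\beta=h(0)=\mathbb Ev^+,\qquad
\Psi(v)=\max\{h(\alpha),\,h(\beta)\}.
$$

**Lemma 3.3.** *For centered $v$, we have $\theta\le\alpha\le\beta\le2\theta$ and*

$$\frac\beta2\ \le\ \Psi(v)=\max_{c\in[\alpha,\beta]}h(c)\ \le\ \theta+\frac\beta2 .$$

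*Proof.* By the Lipschitz property, both $h(0)$ and $h(2\theta)$ are at most $h(\theta)+\theta/2=2\theta$. Hence $\beta\le2\theta$ and $\alpha\ge\theta$. By convexity,

$$\beta-\alpha=h(0)-2h(\theta)+h(2\theta)\ge0, \tag{2}$$

and the maximum of $h$ on $[\alpha,\beta]$ is attained at an endpoint. Finally, $h(\beta)\ge\beta/2$, and for $c\in[\theta,\beta]$ we have $h(c)\le h(\theta)+(\beta-\theta)/2=\theta+\beta/2$. ∎

The next lemma shows that the potential pays for every echo.

**Lemma 3.4.** *For centered $v$, we have $\Psi(\tilde v)\le\Psi(v)-\theta(v)$.*

*Proof.* Mark the quantities belonging to $\tilde v$ with a tilde. Let $c\le\theta$. Apply the identity $(a-w)^+=a-w+(w-a)^+$ with $a=\theta-c\ge0$ and $w=(v-\theta)^+$. Since $\mathbb Ew=\theta$, we obtain $\mathbb E(\tilde v-c)^+=\mathbb E(v-2\theta+c)^+-c$. In other words, the echo reflects the graph of $h$:

$$\tilde h(c)=h(2\theta-c)-\theta\qquad\text{for }c\le\theta. \tag{3}$$

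Taking $c=0$ gives $\tilde\beta=2\theta-\alpha\le\theta$, and so $\tilde\theta\le\tilde\alpha\le\tilde\beta\le\theta$. Since $\tilde v\le\theta$, we also have $\tilde\theta=\mathbb E(\tilde v-\tilde\theta)^+\le\theta-\tilde\theta$. Thus (3) applies at $2\tilde\theta$ as well.

For every $c$ and every $t\ge0$,

$$h(c-t)-2h(c)+h(c+t)=\mathbb E\,(t-|v-c|)^+ .$$

We use this together with (2), for both $v$ and $\tilde v$, and with (3). The result is

$$
\tilde\beta-\tilde\alpha
=\mathbb E\big(\tilde\theta-|v-(2\theta-\tilde\theta)|\big)^+
\le\mathbb E\big(\theta-|v-\theta|\big)^+
=\beta-\alpha .
$$

The inequality holds coordinatewise, because $|v-\theta|\le|v-(2\theta-\tilde\theta)|+\theta-\tilde\theta$.

The reflection $c\mapsto2\theta-c$ therefore maps $[\tilde\alpha,\tilde\beta]$ onto $[\alpha,\alpha+\tilde\beta-\tilde\alpha]\subseteq[\alpha,\beta]$. The claim follows from (3) and Lemma 3.3. ∎

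It remains to control the effect of a new disturbance on the potential.

**Lemma 3.5.** *For centered $v$ and $x$, we have $\Psi(v+x)\le\Psi(v)+\tfrac32\,\mathbb Ex^+$.*

*Proof.* Put $X=\mathbb Ex^+=\mathbb Ex^-$. If all values of $g\in\mathbb R^B$ lie in an interval of length $L$, then

$$|\mathbb E[gx]|\le LX. \tag{4}$$

Let $v_t=v+tx$ for $t\in[0,1]$, and let $h,\theta,\alpha,\beta$ refer to $v_t$. The quantities $\theta,\alpha,\beta,h(\alpha),h(\beta)$ are continuous and piecewise affine in $t$, with finitely many pieces. For $c\in\{0,\theta,2\theta,\alpha,\beta\}$, put $A_c=\{b:(v_t)_b>c\}$.

After removing finitely many points, $[0,1]$ splits into open intervals on each of which these quantities are affine, the five sets are constant, and the sign of $h(\alpha)-h(\beta)$ is constant. It suffices to show that $\frac{d}{dt}\Psi(v_t)\le\frac32X$ on each such interval.

Write $\xi_c=\mathbb E[\mathbf 1_{A_c}x]$, so that $|\xi_c|\le X$ by (4). Differentiating $h(c)=\mathbb E[\mathbf 1_{A_c}(v_t-c)]+c/2$ gives

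$$\frac{d}{dt}h(c)=\xi_c+\Big(\frac12-\mu(A_c)\Big)\dot c . \tag{5}$$

We distinguish two cases.

1. *$h(\beta)\ge h(\alpha)$.* Since $\dot\beta=\xi_0$, the derivative of $\Psi$ is $\xi_\beta+(\frac12-\mu(A_\beta))\xi_0\le\frac32X$.

2. *$h(\alpha)>h(\beta)$.* Then $\alpha<\beta$, and by convexity the right slope of $h$ at $\alpha$ is negative. This means that $a:=\mu(A_\alpha)-\frac12$ lies in $(0,\frac12]$. From the identities
$$\theta=\mathbb E[\mathbf 1_{A_\theta}(v_t-\theta)],\qquad \alpha=2\theta-\mathbb E[\mathbf 1_{A_{2\theta}}(v_t-2\theta)]$$
we get
$$
\dot\theta=\frac{\xi_\theta}{1+\mu(A_\theta)},\qquad
\dot\alpha=k\xi_\theta-\xi_{2\theta},\qquad\text{where}\quad
k=\frac{2(1+\mu(A_{2\theta}))}{1+\mu(A_\theta)}\le2 .
$$
By (5), the derivative of $\Psi$ equals $\mathbb E[gx]$ for
$$g=\mathbf 1_{A_\alpha}+a\mathbf 1_{A_{2\theta}}-ak\mathbf 1_{A_\theta}.$$
Lemma 3.3 gives $A_{2\theta}\subseteq A_\alpha\subseteq A_\theta$. So $g$ takes only the values $0$, $-ak$, $1-ak$ and $1+a-ak$. Since $0\le ak\le1$, they all lie in $[-ak,\,1+a-ak]$. This interval has length $1+a\le\frac32$, and (4) applies. ∎

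*Proof of part 1.* We choose the weights $\mu$ and the disturbances $x^\tau$ as follows:

$$
\begin{aligned}
&\text{constant shares:} && \mu=r, && x_b^\tau=1-m_b^\tau/r_b, && X^\tau:=\mathbb E(x^\tau)^+=\hat F^\tau;\\
&\text{constant incomes:} && \mu=m, && x_b^\tau=P^\tau(r_b^\tau/m_b-1), && X^\tau:=\mathbb E(x^\tau)^+=P^\tau\hat F^\tau .
\end{aligned}
$$

For a fixed horizon, $\mathcal W^T$ and $\hat{\mathcal W}^T$ are continuous in the shares and incomes. We may therefore assume that all $\mu_b$ are positive.

In both cases $x^\tau$ is centered. Put $u_b^\tau=y_b^\tau/\mu_b$, so that $\mathbb Eu^\tau=Y^\tau$. Then (1) reads $u^\tau=(x^\tau+\delta^\tau-u^{\tau-1})^+$. Define the centered vectors

$$z^\tau=Y^\tau-u^\tau,\qquad v^\tau=z^{\tau-1}+x^\tau .$$

The recursion becomes $u^\tau=(v^\tau-Y^\tau)^+$. Hence $Y^\tau=\theta(v^\tau)$, and $z^\tau$ is the echo of $v^\tau$.

Let $\Gamma^\tau=\Psi(z^\tau)-\Psi(z^{\tau-1})$. Since $z^0=0$, we have $\sum_{\tau\le T}\Gamma^\tau=\Psi(z^T)\ge0$. Lemmas 3.4 and 3.5 give

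$$Y+\Gamma\le\tfrac32X. \tag{6}$$

Lemmas 3.3 and 3.4 give $\Psi(z)\le\frac12\mathbb Ev^+\le\frac12\mathbb E(z')^++\frac12X\le\Psi(z')+\frac12X$, that is,

$$\Gamma\le\tfrac12X. \tag{7}$$

Suppose first that the shares are constant, so that $X=\hat F$. If $\delta\ge0$, then $F\le Y$ and we use (6). If $\delta<0$, then $F\le\hat F$ and we use (7). Either way, $F+\Gamma\le\frac32\hat F$. Summing over the Markets proves the claim.

Suppose now that the incomes are constant, so that $X=(1+\delta)\hat F$. We show that

$$F+\Gamma\le\tfrac32\hat F+\tfrac12\delta F. \tag{8}$$

If $F\le\hat F$, then (7) gives

$$F+\Gamma\le F+\tfrac12(1+\delta)\hat F=\tfrac32\hat F+\tfrac12\delta F-\big(1-\tfrac\delta2\big)(\hat F-F),$$

and (8) follows because $\delta\le1$. If $F>\hat F$, then $\delta>0$ by Lemma 3.1(3). Substituting $Y=(1+\delta)F$ into (6) gives

$$F+\Gamma\le\tfrac32\hat F+\delta\big(\tfrac32\hat F-F\big)\le\tfrac32\hat F+\tfrac12\delta F .$$

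The last term of (8) has a non-positive sum over $\tau\le T$, since $Y^0=0$ and

$$\delta F=\delta Y-\delta^2F\le(Y'-Y)Y\le\tfrac12\big((Y')^2-Y^2\big).$$

Summing (8) completes part 1.

*Proof of part 2.* If $\delta\le0$, then $F+Y\le2\hat F$. If $\delta\ge0$, then $F\le Y\le\hat F+Y'-Y$, and so $F+Y\le\hat F+Y'$. In both cases $F+Y-Y'\le2\hat F$. Summation gives $\mathcal W^T\le2\hat{\mathcal W}^T$.

For the lower bound, let $N=\{b:r_b\le m_b\}$. Then $\sum_{b\in N}(m_b-r_b)=\hat F$, and hence $\sum_{b\in N}r_b\le1-\hat F$. By Lemma 3.1(2),

$$2PF=2Y\ge\sum_{b\in N}(m_b-Pr_b)=\hat F-\delta\sum_{b\in N}r_b .$$

For $\delta\le0$ this yields $\hat F\le2F$. For $\delta>0$ it yields $2PF\ge P\hat F-\delta$. Thus $\hat F\le2F+\delta^+$ in every Market, and Lemma 3.1(5) gives $\hat{\mathcal W}^T\le3\mathcal W^T$.

Finally, at most $n-1$ buyers are frustrated in any Market, so $\sum_bf_b\le\sum_b\hat f_b+(n-1)\delta^+$. We sum over the Markets and apply Lemma 3.1(5) together with $\hat F\le\sum_b\hat f_b$. This gives $\mathcal E^T\le n\hat{\mathcal E}^T$ and finishes the proof of Theorem 3.2. ∎

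**Remark 2 (Falling total income).** No constant bound holds if the total income $I^\tau$ may fall freely. In that setting, $I^\tau$ replaces the $1$ in (1). Take two buyers with equal shares and incomes $(0,1)$ in the first Market. Afterwards, give them equal incomes with total $I^\tau=3^{1-\tau}$. The buyers take turns selling Right, with $Y^\tau=3^{-\tau}$ for all $\tau$ and $P^\tau=5\cdot3^{-\tau}$ for $\tau\ge2$. From the second Market on, $F^\tau=1/5$, while nobody is frustrated in the free market.

### 3.3 When the frustration is still halved

We measure the amount of change by

$$
\nu_\tau=\|r^\tau-r^{\tau-1}\|_1+\|m^\tau-m^{\tau-1}\|_1\quad(\tau\ge2),
\qquad
\nu=\sum_{\tau=2}^T\nu_\tau .
$$

**Theorem 3.6.** *Let the traders follow the Greedy strategy, and let the total income be constant. If $r_b^\tau\ge\underline r>0$ for a buyer $b$ and all $\tau\le T$, then*

$$
\Big|\sum_{\tau=1}^Tf_b^\tau-\frac12\sum_{\tau=1}^T\hat f_b^\tau\Big|
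\le1+\frac{\sqrt{T(1+32\nu)}+\nu}{\underline r}.
$$

*In particular, if $\underline r$ is fixed and $\nu=o(T)$, the average frustration of $b$ differs from half of its free-market value by $o(1)$.*

*Proof.* We first show that the revenue of the sellers is close to one in most Markets.

**Lemma 3.7.** *$\sum_{\tau\le T}(\delta^\tau)^2\le\frac14+8\nu$.*

*Proof.* For $y,m\ge0$ and $r>0$, define

$$\kappa(y;r,m)=\int_0^y\min\Big\{\frac{2t+m}{r}-1,\ 3\Big\}\,dt,$$

and extend it continuously by $\kappa(y;0,m)=3y$. The integrand is negative only for $t<r/2$, where it is at least $2t/r-1$. Hence $\kappa\ge-r/4$.

The integrand is below $3$ only on an interval of length at most $2r$. There, its partial derivatives in $r$ and $m$ are at most $4/r$ in absolute value. Hence $\kappa$ is $8$-Lipschitz in each of $r$ and $m$.

Fix a Market and a buyer with share $r$ and income $m$. Put $e=Pr-m$ and $\bar\kappa(y)=\kappa(y;r,m)-\delta y$. We claim that $\bar\kappa((e-y')^+)\le\bar\kappa(y')$ for all $y'\ge0$.

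- If $e\le0$, the derivative of $\kappa$ in $y$ is at least $\delta$ everywhere. So $\bar\kappa(y')\ge0=\bar\kappa(0)$.
- If $e>0$, then $2t+m\le2Pr\le4r$ on $[0,e]$, so $\bar\kappa(y)=y(y-e)/r$ on this interval. This gives equality for $y'\le e$. For $y'>e$, convexity and $\bar\kappa(0)=\bar\kappa(e)=0$ give $\bar\kappa(y')\ge0$.

Let $Q^\tau=\sum_b\kappa(y_b^\tau;r_b^\tau,m_b^\tau)$, with $Q^0=0$ and $\nu_1=0$. We sum the claim over the buyers and use $Y^{\tau-1}-Y^\tau=\delta^\tau$. This gives

$$Q^\tau+(\delta^\tau)^2\le\sum_b\kappa(y_b^{\tau-1};r_b^\tau,m_b^\tau)\le Q^{\tau-1}+8\nu_\tau .$$

The lemma follows by summation, since $Q^T\ge-1/4$. ∎

We now drop the index $b$, and put $e^\tau=P^\tau r^\tau-m^\tau$. For $\tau\ge2$, let $\eta_\tau=|\delta^\tau|+|\delta^{\tau-1}|+\nu_\tau$.

By (1), we have $y^\tau+y^{\tau-1}=\max\{e^\tau,y^{\tau-1}\}$ and $0\le y^{\tau-1}\le(e^{\tau-1})^+$. Therefore

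$$(e^\tau)^+\le y^\tau+y^{\tau-1}\le\max\{(e^\tau)^+,(e^{\tau-1})^+\}.$$

Both outer expressions are within $\eta_\tau$ of $(r^\tau-m^\tau)^+=r^\tau\hat f^\tau$. Since $y^\tau=P^\tau r^\tau f^\tau$, the middle one is within $\eta_\tau$ of $r^\tau(f^\tau+f^{\tau-1})$. Hence

$$|f^\tau+f^{\tau-1}-\hat f^\tau|\le2\eta_\tau/\underline r .$$

We sum over $2\le\tau\le T$ and add the boundary term $f^1+f^T-\hat f^1$, whose absolute value is at most $2$. After halving, the left-hand side of the theorem is at most $1+(2\sum_\tau|\delta^\tau|+\nu)/\underline r$. Lemma 3.7 and the Cauchy–Schwarz inequality complete the proof. ∎

**Remark 3 (Gradual changes of supply).** Let Claims and incomes be fixed. If $V\ge\bar V$ are two volumes with shares $r$ and $\bar r$, monotonicity of $\phi$ gives $r_b\ge\bar r_b\bar V/V$. Thus $\|r-\bar r\|_1\le2(1-\bar V/V)\le2\ln(V/\bar V)$, and $\nu$ is at most twice the total variation of $\ln V^\tau$. In particular, $\nu$ is bounded for a supply curve with finitely many monotone pieces that stays away from zero and infinity. This is consistent with the halving that SČL observe for step, logistic and single-peak curves. The case $\nu=0$ recovers their Theorem 3.16 with an explicit rate.

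The supply enters (1) only through the shares. For rapidly changing supply, the choice of the distribution mechanism is therefore decisive.

**Theorem 3.8.** *Fix a mechanism $\phi$, Claims $D$, and a set $\mathcal V$ of possible positive volumes. Let the traders follow the Greedy strategy.*

1. *Suppose that $\phi(V,D)/V$ is the same for all $V\in\mathcal V$. Then for all constant incomes and every supply path in $\mathcal V$, the average frustration of each buyer tends to half of his free-market frustration.*
2. *Otherwise, there are constant incomes and a supply path alternating between two volumes of $\mathcal V$ such that $\hat F^\tau$ is a positive constant and $f_b^\tau-\hat f_b^\tau\to0$ for every buyer.*

*Proof.* Part 1 is Theorem 3.6 with $\nu=0$. Buyers with zero share are never frustrated in either system.

For part 2, alternate two volumes with share vectors $r\ne\bar r$, and let $m=(r+\bar r)/2$. Then $\hat F^\tau=\hat F:=\frac14\|r-\bar r\|_1>0$. A buyer whose share exceeds his income in one Market has a share below his income in the adjacent Markets.

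We show by induction that $P^\tau\le1$. By the induction hypothesis, or by $y^0=0$ if $\tau=1$, we have $Y^{\tau-1}\le\hat F$. For the same reason, $y_b^{\tau-1}=0$ whenever $r_b^\tau>m_b$. If $P^\tau>1$, these buyers alone would give $Y^\tau\ge\hat F\ge Y^{\tau-1}$, contradicting (1).

Consequently, $y_b^\tau=(P^\tau r_b^\tau-m_b)^+$ for all $b$ and $\tau$. The sequence $Y^\tau$ is non-decreasing and bounded, so $P^\tau\to1$. The claim follows. ∎

In particular, let $\mathcal V=(0,\sum_bD_b]$, and suppose that $\phi$ meets all Claims when the supply equals their sum. Then the first alternative holds if and only if $\phi(\cdot,D)$ is the proportional mechanism on $\mathcal V$.

## 4 Worst-case Scenarios

We now solve two scenarios in which buying rights do lasting harm. Both follow the same pattern.

- Buyers $2,\dots,n$ split equally whatever share and income buyer $1$ does not have.
- In odd Markets, buyer $1$ has share $\rho$ and income $\rho-\varepsilon$, where $0<\varepsilon\le\rho<1$.
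- In even Markets, his share and his income both equal $s\in(0,1)$.

In the free market, only buyer $1$ is frustrated, and only in odd Markets, where $\hat f_1=\varepsilon/\rho$.

**Lemma 4.1.** *Let $d=\varepsilon/(2+\rho-s)$. Under the Greedy strategy, only buyer $1$ is frustrated in odd Markets, and only the other buyers in even Markets. Along these Markets, respectively,*

$$
f_1^\tau\to\frac{(2-s)\,d}{\rho\,(1-d)},
\qquad
f_b^\tau\to\frac d{1+d}\quad(b\ge2).
$$

*Moreover, $|\delta^\tau|\le\varepsilon$ for all $\tau$.*

*Proof.* We use induction. By symmetry, buyers $2,\dots,n$ always hold equal amounts of Money.

In an odd Market, $y_1'=0$. If $y_1=0$, then $P<1$, so nobody sells Right and $P=1+Y'\ge1$, a contradiction. Thus $y_1>0$, and the others have $y_b=0$ by Lemma 3.1(2).

In an even Market, $y_b'=0$ for $b\ge2$. If these buyers had $y_b=0$, then $P\le1$, so nobody sells Right and $P=1+Y'>1$, a contradiction. Thus they have $y_b>0$, and $y_1=0$ by Lemma 3.1(2).

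It follows that $Y=\varepsilon+\rho\delta$ in odd Markets and $Y=(1-s)\delta$ in even Markets. Equivalently,

$$Y=\frac{\varepsilon+\rho Y'}{1+\rho}\quad(\tau\text{ odd}),\qquad Y=\frac{1-s}{2-s}\,Y'\quad(\tau\text{ even}).$$

Both maps are contractions of $[0,\varepsilon]$. Hence $|\delta^\tau|\le\varepsilon$, and $Y^\tau$ approaches a unique cycle of period two. Substitution shows that this cycle has $Y=(2-s)d$ and $P=1-d$ in odd Markets, and $Y=(1-s)d$ and $P=1+d$ in even Markets. The limits follow from $f_b=y_b/(Pr_b)$. ∎

### 4.1 Constant supply

Let the supply and every Claim equal one, and distribute the Right proportionally. Buyer $1$ earns nothing in odd Markets, so $\rho=s=\varepsilon=1/n$. Nobody can buy more than his Claim.

**Proposition 4.2.** *In this scenario, under the Greedy strategy,*

$$
\lim_{T\to\infty}\frac{\mathcal E^T}{\hat{\mathcal E}^T}
=\lim_{T\to\infty}\frac{\mathcal W^T}{\hat{\mathcal W}^T}
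=\frac{3n}{2n+1}.
$$

*Proof.* Here $d=1/(2n)$, and the two limits in Lemma 4.1 are $1$ and $1/(2n+1)$. Over two consecutive Markets, the frustrations thus sum to $1+(n-1)/(2n+1)$ in the limit. In the free market they sum to $1$. ∎

Buyer $1$ is exactly as frustrated as in the free market, and every other buyer is more frustrated. For $n=4$, this is the example from the Introduction. Letting $n\to\infty$ shows that $3/2$ is sharp for constant shares.

### 4.2 Time-dependent supply

We turn to the setting of the simulations of SČL, where only the supply changes.

**Theorem 4.3.** *Let $1/n\le s<1$ and $0<\varepsilon\le(1-s)/2$. There is a Repeated Market with the contested garment mechanism, constant Claims, constant incomes, and a supply alternating between two values of ratio $(1-s)/(1-s-\varepsilon)$, such that under the Greedy strategy*

$$
\lim_{T\to\infty}\frac{\mathcal W^T}{\hat{\mathcal W}^T}=1-\frac s2+\frac{1-s}{2+2\varepsilon},
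\qquad
\lim_{T\to\infty}\frac{\mathcal E^T}{\hat{\mathcal E}^T}=1-\frac s2+\frac{(n-1)(s+\varepsilon)}{2+2\varepsilon}.
$$

*Nobody buys more than his Claim, with or without Right.*

*Proof.* Let the supply alternate between

$$V_{\rm odd}=\frac{n-1}{1-s-\varepsilon}\qquad\text{and}\qquad V_{\rm even}=\frac{n-1}{1-s}.$$

Buyer $1$ has Claim $2V_{\rm odd}$ and income $s$. Every other buyer has Claim $2$ and income $(1-s)/(n-1)$.

Both volumes lie between $n$ and half of the total Claim. The contested garment mechanism thus gives one unit of Right to each buyer $b\ge2$, and the rest to buyer $1$. This is the pattern above with $\rho=s+\varepsilon$.

We have $d=\varepsilon/(2+\varepsilon)$, so the limits in Lemma 4.1 are $(1-s/2)\,\varepsilon/\rho$ and $\varepsilon/(2+2\varepsilon)$. Comparing them with $\hat f_1=\varepsilon/\rho$, with and without the weights, gives the two formulas.

The Claim of buyer $1$ exceeds the supply. Any other buyer purchases at most one unit in even Markets. In odd Markets $F\le\hat F=\varepsilon$, so he purchases at most $1+\varepsilon V_{\rm odd}/(n-1)\le2$ units in either system. ∎

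For $s=1/n$ and $\varepsilon\to0$, both ratios tend to $3/2-1/n$. So $3/2$ is also sharp for constant incomes, and arbitrarily small oscillations of the supply can make buying rights harmful once $n\ge3$.

If we let $\varepsilon\to0$ and then $s\to1$, the ratio of expected frustrations tends to $n/2$. The shortfall of one large buyer then echoes through all the small ones. This is why a bound independent of $n$ requires the weighted measure.

### 4.3 Forward-looking traders

The harm in these scenarios does not depend on short-sighted behavior. By Lemma 4.1, the ratio of the highest to the lowest price tends to one as $\varepsilon\to0$, with or without Right. In Section 4.1 this means $n\to\infty$, and in Section 4.2 we keep $n$ and $s$ fixed. Proposition A.1 therefore gives the following.

**Corollary 4.4.** *Fix a discount factor $\gamma\in(0,1)$. In Section 4.1 for large $n$, and in Section 4.2 for small $\varepsilon$, the Greedy outcome and the free-market outcome are both competitive equilibria. That is, all markets clear, and every trader maximizes his discounted utility, knowing all future prices and taking them as given.*

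## 5 Conclusion

We asked whether buying rights can increase frustration, and found that under changing conditions they can. For Greedy traders with constant total income, the weighted frustration is at most $3/2$ of its free-market value if either incomes or shares are fixed, and at most twice that value otherwise. Both bounds are sharp.

Two design choices that do not affect the halving under constant conditions become important. Releasing the proceeds from Right immediately restores the halving in every Market. If the delay is kept and only the supply fluctuates, the halving is guaranteed exactly for mechanisms whose shares do not depend on the supply.

**Future work.** Three questions remain open. First, our upper bounds concern the Greedy strategy, and Corollary 4.4 concerns price takers. We do not determine the equilibria of the price-posting game of SČL under changing conditions. Second, our general bounds compute frustration from current purchases, and counting stored Good may change the constants. Third, for unequal shares we locate the worst ratio of unweighted frustrations only between $n/2$ and $n$.

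## Appendix A. Greedy Strategy of Price-Taking Traders

We use the utilities of SČL, discounted by $\gamma\in(0,1)$ over an infinite horizon. In each Market, a buyer's utility is the amount of Good he consumes, which is at most his Claim. A seller's utility is his revenue minus a cost for stored Good. A price taker may trade any affordable amounts at the prices $p^\tau$. He may store Good and save Money, but he cannot borrow.

**Proposition A.1.** *Suppose that under the Greedy strategy nobody buys more than his Claim, and that*

$$\frac{\sup_\tau p^\tau}{\inf_\tau p^\tau}\le\frac{1+\gamma^2}{2\gamma}.$$

*Then the Greedy trades are optimal for every price-taking trader. If the free-market prices and purchases satisfy the same conditions, then selling all Good and spending all income at once is optimal in the free market.*

*Proof.* Let $w_\tau=\gamma^\tau/p^\tau$. The assumption on prices gives

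$$w_{\tau+1}\le w_\tau
\qquad\text{and}\qquad
w_\tau-2w_{\tau+1}+w_{\tau+2}\ge0 .$$

It also gives $\gamma p^{\tau+1}\le p^\tau$, so a seller does best by selling at once.

A buyer cannot consume Good before he purchases it. His utility is therefore at most $\sum_\tau\gamma^\tau G^\tau$, with equality for the proposed plan. In the free market, this sum is maximized by spending all income at once, because $w_\tau$ is non-increasing.

In the market with Right, consider any feasible plan of a buyer $b$, and put

$$
C^\tau=\sum_{i\le\tau}p^iG^i,
\qquad
K^\tau=\sum_{i\le\tau}m_b^i+\sum_{i<\tau}p^iR_b^i .
$$

His net payment for Right in Market $i$ is at least $p^i(G^i-R_b^i)$. He thus enters Market $\tau$ with at most $K^\tau-2C^{\tau-1}$ units of Money. From this he must pay at least $p^\tau G^\tau+p^\tau(G^\tau-R_b^\tau)^+$. Hence

$$C^\tau+C^{\tau-1}\le K^\tau
\qquad\text{and}\qquad
2C^\tau\le K^\tau+p^\tau R_b^\tau .$$

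The Greedy plan satisfies one of these two inequalities with equality in every Market.

Let $\Delta^\tau$ be $C^\tau$ minus its Greedy value, and let $S^\tau=\sum_{i\le\tau}\Delta^i$, with $\Delta^0=S^0=S^{-1}=0$. For each $\tau$, we have $\Delta^\tau+\Delta^{\tau-1}\le0$ or $\Delta^\tau\le0$. So $S^\tau\le\max\{S^{\tau-2},S^{\tau-1}\}$, and $S^\tau\le0$ by induction.

The gain in discounted purchases over the Greedy plan is therefore

$$
\sum_{\tau\ge1}w_\tau\big(S^\tau-2S^{\tau-1}+S^{\tau-2}\big)
=\sum_{\tau\ge1}\big(w_\tau-2w_{\tau+1}+w_{\tau+2}\big)S^\tau\le0 .
$$

The series converge absolutely, since $w_\tau$ decays geometrically and $S^\tau=O(\tau^2)$. ∎

## Appendix B. Sharpness of the Remaining Constants

Any sequence of shares arises from the proportional mechanism with suitable Claims, so we prescribe the shares directly.

**The constant $2$.** Take two buyers, with $r^1=(\varepsilon,1-\varepsilon)$ and $m^1=(0,1)$. For $\tau\ge2$, let $r^\tau=m^\tau$ equal $(0,1)$ in even Markets and $(1,0)$ in odd Markets. Then $\hat F^1=\varepsilon$, and $\hat F^\tau=0$ afterwards.

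With Right, $Y^1=\varepsilon/(1+\varepsilon)$. In every later Market, the buyer who holds all Right has carried no Money over. Thus $Y^\tau=\delta^\tau=Y^{\tau-1}/2$ and $P^\tau\le1+\varepsilon$. It follows that

$$\frac{\mathcal W^T}{\hat{\mathcal W}^T}\ge\frac{2-2^{1-T}}{(1+\varepsilon)^2},$$

which tends to $2$ as $\varepsilon\to0$ and $T\to\infty$.

**The constant $1/3$.** We use the notation from the proof of Theorem 3.2, with $\mu_b=1/n$. Let

$$
x^1=\varepsilon\,(n+1,\,1,\dots,1,\,1-2n),
\qquad
x^2=\varepsilon\,(n-1,\,-1,\dots,-1).
$$

Both vectors are centered. The recursion gives $Y^1=\varepsilon$ and $u^1=(n\varepsilon,0,\dots,0)$. Hence $z^1=-x^2$, $v^2=0$ and $Y^2=0$. So $P^1=1-\varepsilon$ and $P^2=1+\varepsilon$, and the two Markets can be repeated periodically.

For small $\varepsilon$, this trajectory is realized in both cases of Theorem 3.2(1):

- with constant shares $1/n$, by the incomes $m_b^\tau=(1-x_b^\tau)/n$;
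- with constant incomes $1/n$, by the shares $r_b^\tau=(1+x_b^\tau/P^\tau)/n$.

We have $Y^1+Y^2=\varepsilon$ and $X^1+X^2=(3-2/n)\,\varepsilon$. For even $T$, the ratio $\mathcal W^T/\hat{\mathcal W}^T$ therefore tends to $n/(3n-2)$ as $\varepsilon\to0$ in both cases. This approaches $1/3$ as $n\to\infty$.
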